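# On convergence of the Gauss–Seidel method in multi-commodity oligopolies with costs of change

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outrata and Valdman compute Cournot–Nash equilibria with costs of change by a nonsmooth Gauss–Seidel method, and their analysis assumes that the iterates converge. We study when this assumption can be removed, locally, in markets with a large number $l$ of firms. Each commodity has its own decreasing, convex inverse demand function with concave revenue. Suppose that at the equilibrium the Herfindahl index of every commodity is at most $1/l+\gamma/l^2$. If $\gamma<27\pi^2/4$ and $l$ is large, the method converges locally at a linear rate, for any number of commodities, all convex production costs and all norms in the cost of change. The constant is best possible. For $\gamma>27\pi^2/4$ and large $l$, we construct markets with eight commodities, linear production costs and a suitable norm in which periodic orbits accumulate at the unique equilibrium. For $\gamma>8\pi^2$ and large $l$, two commodities and the Euclidean norm already suffice to make the equilibrium unstable. With one commodity, by contrast, local convergence holds whenever every market share is below one half.

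## 1 Introduction

Suppose that $l$ firms supply $n$ commodities and that firm $i$ pays $\beta_i\|x_i-a_i\|$ for moving its production from $a_i$ to $x_i$. Outrata and Valdman [11] added this *cost of change*, with an arbitrary norm, to the market model of [9] and [10, Chapter 12]. After specializing to $n=1$, they prove that the equilibrium is unique and compute it by letting the firms minimize their costs in cyclic order. Their Theorem 4 says that the limit of this Gauss–Seidel method, if there is one, is the equilibrium. Several commodities are left for future work. Such markets have since been solved by Newton-type methods in [3], where coordinatewise optimization is listed among the alternatives.

Convergence is well understood in two situations. With linear demand the game has a potential [8], and the method is block coordinate descent [14]. With one commodity and decreasing best responses, a substitute for the potential is available, see [2], [6] and the rescaling argument in [1]. For one commodity with isoelastic demand there are also convergence results in continuous time [16]. The classical example of failure is the duopoly of Puu [12], in which one firm is several times larger than the other. This suggests that the method should be safe when all firms are small and of similar size.

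For $n\ge2$ this is false, and the cost of change alone can cause the failure. We measure inequality of size by the *Herfindahl index* $H_j$, the sum of the squared equilibrium market shares in commodity $j$. Its least possible value is $1/l$. Consider the markets satisfying assumptions (S1)–(S3) below in which

$$H_j\le \frac1l+\frac{\gamma}{l^2},\qquad j=1,\dots,n. \tag{1}$$

For fixed $\gamma$ and all sufficiently large $l$ we prove the following.

- If $\gamma<27\pi^2/4$, the method converges locally and linearly in every such market (Theorem 1).
- If $\gamma>27\pi^2/4$ and $n\ge8$, there is such a market, with linear production costs and a suitable norm, in which the method has cycles arbitrarily close to the equilibrium (Theorem 2).
- If $\gamma>8\pi^2$ and $n\ge2$, there is such a market, with linear production costs and the Euclidean norm, whose equilibrium is unstable for the method (Theorem 3).

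Both examples use, up to a constant factor, the demand function from the experiments in [11]. All their market shares are $(1+O(l^{-1/2}))/l$. We know of no earlier threshold of this kind.

Three ideas are borrowed. Our convergence criterion is a multiplier argument of Zames–Falb type [15], in the form used for optimization methods in [7]. Slowly damped oscillations of cyclic coordinate descent, for matrices with constant off-diagonal entries, were analyzed in [13]. Building a convex function around a prescribed cycle of roots of unity is a technique of [5].

The paper is organized as follows. Section 2 collects facts about one Gauss–Seidel sweep. Section 3 introduces the model and a convergence criterion, which is applied in Section 4. Section 5 contains the two examples.

We write $|\cdot|$ for the Euclidean norm, $\iota=\sqrt{-1}$, $\xi^*$ for the conjugate transpose and $\mathbf 1$ for the vector of ones. Further, $\delta_A$ is the indicator function of a set $A$ and $\partial$ is the convex subdifferential. Inverse demand functions are denoted by $\pi_j$, always with a subscript.

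## 2 Background from matrix and convex analysis

For $\mu\in\mathbb C$ define the $l\times l$ matrix $G(\mu)$ by

$$(G(\mu)\xi)_i=\sum_{i'\le i}\xi_{i'}+\mu\sum_{i'>i}\xi_{i'}.$$

It gives the successive totals during a sweep that replaces $\mu\xi$ by $\xi$. The vector $\Theta=G(\mu)\xi$ satisfies

$$\Theta_i-\Theta_{i-1}=(1-\mu)\xi_i\quad(i=1,\dots,l),\qquad \Theta_0:=\mu\Theta_l. \tag{2}$$

For $\mu\ne1$, summation shows that (2) also implies $\Theta=G(\mu)\xi$. With $\Delta=(1-\mu)\xi$, telescoping gives

$$\operatorname{Re}\Delta^*\Theta=\tfrac12|\Delta|^2+\tfrac12(1-|\mu|^2)|\Theta_l|^2. \tag{3}$$

Both relations remain valid when the entries $\xi_i$ are vectors.

Let $\mu=e^{-\iota\omega}$ with $0<\omega\le\pi$, and put $\sigma=|1-\mu|$, so that $1-\mu=\sigma^2/2+\iota\sin\omega$. For integers $-l/2<r\le l/2$ let $\varphi_r=(\omega+2\pi r)/l$. By (2), the vectors $v_r=l^{-1/2}(e^{\iota\varphi_ri})_{i=1}^l$ form an orthonormal basis of eigenvectors of $G(\mu)$, with eigenvalues

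$$G_r=\frac{1-\mu}{1-e^{-\iota\varphi_r}}=\frac12\Big(\frac{\sigma^2}2+\iota\sin\omega\Big)\Big(1-\iota\cot\frac{\varphi_r}2\Big). \tag{4}$$

In particular,

$$G_0=\sum_{i=0}^{l-1}e^{-\iota\omega i/l}. \tag{5}$$

We also use three standard facts.

- The linear Gauss–Seidel method converges geometrically for a symmetric positive definite matrix [4].
- A fixed point of a smooth map is Lyapunov unstable if the Jacobian there has spectral radius greater than one.
- If $\Sigma\subset\mathbb R^n$ is bounded, symmetric and spans $\mathbb R^n$, then $y\mapsto\sup_{g\in\Sigma}\langle g,y\rangle$ is a norm. Every $g\in\Sigma$ attaining the supremum is a subgradient at $y$.

## 3 General market model: Uniqueness and a convergence criterion

Firm $i$ chooses $x_i=(x_{i1},\dots,x_{in})$ to minimize

$$J_i(x)=C_i(x_i)-\sum_{j=1}^nx_{ij}\pi_j(T_j),\qquad T_j=\sum_{i=1}^lx_{ij},$$

where $C_i(x_i)=c_i(x_i)+\beta_i\|x_i-a_i\|+\delta_{A_i}(x_i)$. We impose the following assumptions throughout.

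**(S1)** The production costs $c_i$ are convex and finite on a neighborhood of $A_i$. Moreover $\beta_i\ge0$, $a_i\in A_i$, and $\|\cdot\|$ is a norm.

**(S2)** Each $\pi_j$ is twice continuously differentiable on $(0,\infty)$, $\pi_j'<0\le\pi_j''$, and $\vartheta\pi_j(\vartheta)$ is concave.

**(S3)** The sets $A_i\subset\mathbb R^n_+$ are convex and compact, and at least two of them lie in $\operatorname{int}\mathbb R^n_+$.

Put $F_{ij}(x)=-\pi_j(T_j)-x_{ij}\pi_j'(T_j)$. With a feasible profile we associate

$$p_j=-\pi_j'(T_j),\qquad E_j=\frac{T_j\pi_j''(T_j)}{p_j},\qquad s_{ij}=\frac{x_{ij}}{T_j},$$

$$H_j=\sum_is_{ij}^2,\qquad u_{ij}=1-E_js_{ij}.$$

Then $p_j>0$, $0\le E_j\le2$, $H_j<1$, and

$$(\nabla F(x)z)_{ij}=p_j\Big(z_{ij}+u_{ij}\sum_{i'}z_{i'j}\Big).$$

The uniqueness argument of [10, 11] applies to each commodity separately.

**Proposition 1.** *The matrix $\nabla F(x)$ is positive definite at every feasible $x$. There is exactly one equilibrium $\bar x$, characterized by $-F_i(\bar x)\in\partial C_i(\bar x_i)$ for all $i$.*

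*Proof.* For $z\in\mathbb R^l$, the quadratic form of the $j$th block, divided by $p_j$, is

$$|z|^2+(\mathbf 1^Tz)^2-E_j\Big(\sum_is_{ij}z_i\Big)\mathbf 1^Tz\ \ge\ \big(1-\sqrt{H_j}\big)\big(|z|^2+(\mathbf 1^Tz)^2\big).$$

Hence $F$ is strictly monotone and $J_i$ is strictly convex in $x_i$. Nash's theorem gives existence, convexity gives the characterization, and strict monotonicity gives uniqueness. $\square$

In sweep $k$ of the Gauss–Seidel method, the firms $i=1,\dots,l$ minimize $J_i$ one after another. Starting from a feasible $x^0$, the iterates are thus uniquely determined by

$$-F_i(x^{k,i})\in\partial C_i(x_i^k),\qquad x^{k,i}:=(x^k_1,\dots,x^k_i,x^{k-1}_{i+1},\dots,x^{k-1}_l). \tag{6}$$

From now on $p_j,E_j,s_{ij},H_j,u_{ij}$ are evaluated at $\bar x$.

**Definition 1.** The equilibrium $\bar x$ is *uniformly attracting* if there are $\rho,K>0$ and $q\in(0,1)$, depending only on $\bar x$ and the functions $\pi_j$, with the following property. For all costs $C_i$ that have $\bar x$ as their equilibrium,

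$$|x^0-\bar x|\le\rho\quad\Longrightarrow\quad|x^k-\bar x|\le Kq^k|x^0-\bar x|\ \text{ for all }k.$$

For a sequence $z^k=x^k-\bar x$, the linearization of $F_{ij}(x^{k,i})-F_{ij}(\bar x)$ is

$$(Lz)^k_{ij}=p_j\Big(z^k_{ij}+u_{ij}\Big(\sum_{i'\le i}z^k_{i'j}+\sum_{i'>i}z^{k-1}_{i'j}\Big)\Big).$$

Accordingly, put $M_j(\mu)=I+\operatorname{diag}(u_{1j},\dots,u_{lj})G(\mu)$.

**Proposition 2.** *Let all $u_{ij}$ be positive. Assume that there are $\varepsilon>0$ and $W=\operatorname{diag}(w_1,\dots,w_l)$ with $w_i>0$ such that*

$$\operatorname{Re}\big[(1+\varepsilon-\bar\mu)\,\xi^*WM_j(\mu)\xi\big]>0 \tag{7}$$

*for all $j$, all $|\mu|=1$ and all $\xi\in\mathbb C^l\setminus\{0\}$. Then $\bar x$ is uniformly attracting.*

*Proof.* All constants below are independent of the costs. Put $f_i^k=F_i(x^{k,i})-F_i(\bar x)$ and

$$\hat C_i(z)=C_i(\bar x_i+z)-C_i(\bar x_i)+\langle F_i(\bar x),z\rangle .$$

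Then $\hat C_i\ge0=\hat C_i(0)$ and $-f_i^k\in\partial\hat C_i(z_i^k)$. In particular, $\langle f_i^k,z_i^k\rangle\le0$.

We first bound one sweep. Let $z_i^k\ne0$, let $e=z_i^k/|z_i^k|$, and let $x_{-i}$ be the profile faced by firm $i$. The function

$$t\mapsto\langle F_i(\bar x_i+te,x_{-i})-F_i(\bar x),e\rangle$$

is nondecreasing on $[0,|z_i^k|]$ and nonpositive at the right endpoint. For suitable $c_1,K_1,\rho_1>0$, it is at least $c_1t-K_1|x_{-i}-\bar x_{-i}|$ whenever $t$ and $|x_{-i}-\bar x_{-i}|$ are at most $\rho_1$. For such $x_{-i}$,

$$c_1\min\{|z_i^k|,\rho_1\}\le K_1|x_{-i}-\bar x_{-i}|.$$

Applying this for $i=1,\dots,l$, we obtain $\rho_0>0$ and $K>1$ such that

$$|z^{k-1}|\le\rho_0\quad\Longrightarrow\quad|z^k|\le K|z^{k-1}|. \tag{8}$$

Now suppose that $|z^0|,\dots,|z^N|\le\rho_0$. Set $y^k=0$ for $k\le0$ and $y^k=z^k$ for $1\le k\le N$. For $k>N$ define $y^k$ by $(Ly)^k=0$. In commodity $j$ this continuation is the linear Gauss–Seidel method for the positive definite matrix $\operatorname{diag}(1/u_{ij})+\mathbf 1\mathbf 1^T$, so it decays geometrically.

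By compactness, the form in (7) is at least a positive multiple of $|\xi|^2$. Parseval's identity for $\sum_ky^k\mu^k$ therefore yields $c_2>0$ with

$$\sum_{k=1}^N\sum_iw_i\big\langle(Ly)_i^k,(1+\varepsilon)y_i^k-y_i^{k-1}\big\rangle\ge c_2\sum_{k=1}^N|z^k|^2. \tag{9}$$

Here the terms with $k\le0$ or $k>N$ have been omitted on the left because they vanish.

On the other hand, the subgradient inequality gives

$$\sum_{k=1}^N\langle f_i^k,y_i^k-y_i^{k-1}\rangle\le-\hat C_i(z_i^N)\le0 .$$

So the left side of (9) becomes nonpositive when $(Ly)^k$ is replaced by $f^k$. The difference $(Ly)^k-f^k$ is $o(|z^k|+|z^{k-1}|)$, with an additional term $O(|z^0|)$ for $k=1$. After decreasing $\rho_0$ and increasing $K$, we conclude that

$$\sum_{k=0}^N|z^k|^2\le K^2|z^0|^2. \tag{10}$$

If $|z^0|\le\rho_0/K^2$, then (8) and (10) show inductively that $|z^k|\le\rho_0$ for all $k$. Applying (10) from time $k$ on, we see that the tails $V_k=\sum_{k'\ge k}|z^{k'}|^2$ satisfy $V_{k+1}\le(1-K^{-2})V_k$. This is the required linear convergence. $\square$

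## 4 Markets with low concentration

For one commodity the weights $w_i$ can remove the asymmetry between the firms. This gives a local form of the known convergence for decreasing best responses, which we include for comparison.

**Proposition 3.** *If $n=1$ and all equilibrium shares are below $1/2$, then $\bar x$ is uniformly attracting.*

*Proof.* We have $0<u_{i1}\le1$. Take $w_i=1/u_{i1}$ and $\varepsilon=l^{-2}$, so that $WM_1=W+G$. With $\sigma=|1-\mu|$, the matrix $G(\mu)-\mathbf 1\mathbf 1^T$ has operator norm at most $l\sigma$. By (3), the form in (7) is at least $(\varepsilon+\sigma^2-\sigma\sqrt\varepsilon)|\xi|^2>0$. $\square$

Proposition 3 also applies, commodity by commodity, when the $C_i$ are separable. An example is linear production costs with box constraints and the $\ell_1$ norm. A general norm couples the commodities, and the weights must then be the same for all of them.

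**Theorem 1.** *For every $0\le\gamma<27\pi^2/4$ there is $l_0$, depending only on $\gamma$, such that the following holds for all $l\ge l_0$ and all $n$. If (S1)–(S3) are satisfied and*

$$\Big(\frac{E_j}2\Big)^2\Big(H_j-\frac1l\Big)\le\frac\gamma{l^2},\qquad j=1,\dots,n,$$

*then $\bar x$ is uniformly attracting. In particular, this holds under (1).*

*Proof.* We verify (7) with $W=I$ and $\varepsilon=9\pi^2/l^2$. All $O$-constants in this proof are absolute.

Fix $j$ and write $u_{ij}=\bar u+\eta_i$ with $\bar u=1-E_j/l$. Then

$$\sum_i\eta_i=0,\qquad|\eta|^2=E_j^2\Big(H_j-\frac1l\Big)\le\frac{4\gamma}{l^2}.$$

In particular, $u_{ij}>0$ for large $l$. By complex conjugation we may take $\mu=e^{-\iota\omega}$ with $0\le\omega\le\pi$. Let first $\omega>0$, and put

$$Z=1+\varepsilon-\mu,\qquad S=\sigma^2+\varepsilon,\qquad B=\frac{\varepsilon l\sigma}{2\pi}=\frac32\sigma\sqrt\varepsilon .$$

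Note that $B\le3S/4$ and $|Z|^2=\sigma^2+\varepsilon S$. Expand $\xi=\sum_r\xi_rv_r$. By (4), the form in (7) equals

$$Q=\sum_rq_r|\xi_r|^2+\operatorname{Re}\big[\bar Z\,\xi^*\operatorname{diag}(\eta)G(\mu)\xi\big], \tag{11}$$

where

$$q_r=\varepsilon+\frac{\sigma^2}2+\bar u\Big(\frac{\sigma^2}2+\varepsilon\operatorname{Re}G_r\Big).$$

*Step 1: the diagonal part.* For $r\neq0$ we have $\pi|r|/l\le|\varphi_r|\le3\pi/2$. Hence $\cot(\varphi_r/2)=2/\varphi_r+O(1)$, and (4) gives

$$\operatorname{Re}G_r=\frac{l\sin\omega}{\omega+2\pi r}+O(\sigma)=\frac{l\sigma}{2\pi r}+O(l\sigma^2+\sigma).$$

Both $\varepsilon l\sigma^2$ and $\varepsilon\sigma$ are $O(S/l)$, so $q_r=S+B/r+O(S/l)$.

By (5), $\operatorname{Re}G_0\ge l(1-\omega^2/2)$, and so $q_0\ge(1-O(1/l))(S+\varepsilon l)$. Define

$$Q_0=(S+\varepsilon l)|\xi_0|^2+\sum_{r\ne0}\Big(S+\frac Br\Big)|\xi_r|^2\ \ge\ \frac S4|\xi|^2 .$$

The first sum in (11) is then at least $(1-O(1/l))Q_0$.

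*Step 2: the perturbation acting on the modes $r\ne0$.* Let $\xi'=\xi-\xi_0v_0$. Since $|G_r|=O(l\sigma/|r|)$ for $r\ne0$, every entry of $G(\mu)\xi'$ has modulus at most

$$l^{-1/2}\Big(\sum_{r\ne0}|G_r|^2\Big)^{1/2}|\xi|=O(\sigma\sqrt l)\,|\xi|.$$

Consequently

$$|Z|\,\big|\xi^*\operatorname{diag}(\eta)G(\mu)\xi'\big|\le O(|Z|\,|\eta|\,\sigma\sqrt l)\,|\xi|^2\le O(l^{-1/2})\,Q_0 .$$

*Step 3: the perturbation acting on the mode $r=0$.* Put $\hat\eta_r=l^{-1/2}\sum_i\eta_ie^{-2\pi\iota ri/l}$. Then $\hat\eta_0=0$ and $v_r^*\operatorname{diag}(\eta)v_0=l^{-1/2}\hat\eta_r$. As $|G_0|\le l$, the remaining term of (11) has modulus at most

$$|Z|\sqrt l\,|\xi_0|\sum_{r\ne0}|\hat\eta_r||\xi_r|\le\chi Q_0,\qquad \chi^2:=\frac{|Z|^2}{4\varepsilon}\sum_{r\ne0}\frac{|\hat\eta_r|^2}{S+B/r}.$$

This follows from the Cauchy–Schwarz inequality and $2ab\le a^2+b^2$.

Because $\eta$ is real, $|\hat\eta_r|=|\hat\eta_{-r}|$. Pairing $r$ with $-r$ bounds the last sum by $|\eta|^2S/(S^2-B^2)$. An unpaired index $r=l/2$ obeys the same bound, since its denominator is at least $S$. Moreover,

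$$4(S^2-B^2)-3\sigma^2S=(\sigma^2-2\varepsilon)^2\ge0 . \tag{12}$$

Together with $B\le 3S/4$, this gives $|Z|^2S/(S^2-B^2)\le4/3+16\varepsilon/7$. Hence

$$\chi^2\le\frac{4\gamma}{27\pi^2}\big(1+O(l^{-2})\big).$$

Combining the three steps,

$$Q\ge\Big(1-\sqrt{\tfrac{4\gamma}{27\pi^2}}-O(l^{-1/2})\Big)Q_0 .$$

The factor in parentheses is positive for $l\ge l_0(\gamma)$. Since $Q_0\ge\varepsilon|\xi|^2/4$, the resulting lower bound is uniform in $\omega$ and extends to $\omega=0$ by continuity. Proposition 2 completes the proof. $\square$

## 5 Counterexamples

In this section

$$\pi_j(\vartheta)=1/\vartheta,\qquad A_i=[1/(2l),1]^n,\qquad c_i(x_i)=\langle b_i,x_i\rangle, \tag{13}$$

where the vectors $b_i$ will have positive entries. The equilibrium totals will equal one. Thus $p_j=1$, $E_j=2$, $s_{ij}=\bar x_{ij}$, $u_{ij}=1-2\bar x_{ij}$ and $-F_{ij}(\bar x)=1-\bar x_{ij}$. We write $\bar u=1-2/l$.

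### 5.1 Cycles above the threshold

Equality in (12) corresponds to $\omega\approx3\sqrt2\pi/l$, and the pairing in Step 3 is tight for $r=\pm1$. We build the example from this frequency and these modes.

**Theorem 2.** *Let $\gamma>27\pi^2/4$ and $n\ge8$. For every sufficiently large $l$ there is a market of the form (13), with $\beta_i=1$ and one norm common to all firms, such that*

*(i) the equilibrium satisfies (1), and $s_{ij}=1/l+O(l^{-3/2})$;*

*(ii) every neighborhood of the equilibrium contains an orbit of (6) with least period $\lfloor\sqrt2\,l/3\rfloor$.*

*If only one such orbit is required, the norm can be chosen polyhedral.*

*Proof.* Put $m=\lfloor\sqrt2\,l/3\rfloor$, $\omega=2\pi/m$ and $\mu=e^{-\iota\omega}$. Then $\omega=2\pi\nu/l$, where $\nu=l/m\to3/\sqrt2$.

*Step 1: the amplitudes.* Choose $c>1/\sqrt6$ such that

$$\frac{9\pi^2(18c^2-1)^2}{32c^2}<\gamma. \tag{14}$$

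This is possible because the left side equals $27\pi^2/4$ at $c=1/\sqrt6$. Set

$$\xi_0=1/G_0,\qquad \xi_{\pm1}=-\iota c(\sqrt2\mp1)\,l^{-1/2}.$$

With $r,r'$ running through $\{-1,0,1\}$, define

$$X_0=\sum_r(1+\bar uG_r)|\xi_r|^2,\qquad X_1=\sum_{|r-r'|=1}\bar\xi_rG_{r'}\xi_{r'} .$$

From (4) and (5) we obtain

$$\operatorname{Re}G_{\pm1}=\pm\nu+O(l^{-1}),\qquad \operatorname{Im}G_{\pm1}=\frac{\pi\nu}l(1\mp\nu)+O(l^{-2}),$$

$$G_0|\xi_0|^2=\frac1l\Big(1-\frac{\iota\pi\nu}l+O(l^{-2})\Big).$$

Furthermore, $l(|\xi_{-1}|^2+|\xi_1|^2)=6c^2$ and $l(|\xi_{-1}|^2-|\xi_1|^2)=4\sqrt2c^2$. As $l\to\infty$, it follows that

$$l\operatorname{Re}X_0\to1-6c^2<0,\qquad l^2\operatorname{Im}X_0\to\frac{3\pi}{\sqrt2}(18c^2-1),\qquad \sqrt l\,X_1\to2\sqrt2\,c\,\iota .$$

Let $h=\operatorname{Im}X_0/\operatorname{Im}X_1$ and $X=X_0-hX_1$. Then $X$ is real and

$$l^{3/2}h\to\frac{3\pi(18c^2-1)}{4c}. \tag{15}$$

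Since $hX_1=O(l^{-2})$, we have $X<0$ for large $l$.

*Step 2: a periodic sequence and its linearized marginal revenues.* Put $\alpha_j=2\pi j/n$, $\psi_{ij}=2\pi i/l+\alpha_j$ and

$$\bar x_{ij}=\frac1l+h\cos\psi_{ij}.$$

The totals equal one and $H_j-1/l=lh^2/2$. By (14) and (15), for large $l$ this profile has the properties in (i) and is interior to the boxes. Fix such an $l$ and define

$$\zeta_{ij}=e^{\iota(\omega i/l+2\alpha_j)}\sum_r\xi_re^{\iota r\psi_{ij}} .$$

For fixed $j$, the vector $\zeta_{\cdot j}$ is a combination of $v_{-1},v_0,v_1$. Therefore $f_{\cdot j}:=M_j(\mu)\zeta_{\cdot j}$ has the entries

$$f_{ij}=e^{\iota(\omega i/l+2\alpha_j)}\sum_r\big(1+(\bar u-2h\cos\psi_{ij})G_r\big)\xi_re^{\iota r\psi_{ij}} .$$

The product $\bar\zeta_{ij}f_{ij}$ is a trigonometric polynomial in $\psi_{ij}$ of degree at most three, with constant term $X$. The product $\zeta_{ij}f_{ij}$, as a function of $\alpha_j$, contains only the frequencies $1,\dots,7$. Since $n\ge8$, for every firm $i$ we get

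$$\sum_j\bar\zeta_{ij}f_{ij}=nX,\qquad\sum_j\zeta_{ij}f_{ij}=0 .$$

Let $z^k=\operatorname{Re}(\zeta e^{\iota\omega k})$ and $d^k=-\operatorname{Re}(fe^{\iota\omega k})$. Then $d^k=-(Lz)^k$, and with $P=-nX/2>0$,

$$\langle d_i^{k'},z_i^k\rangle=P\cos\omega(k-k')\qquad\text{for all }i,k,k'. \tag{16}$$

In particular, $(z^k)$ has least period $m$.

*Step 3: the norm.* For each $i$ the vectors $d_i^k$ span at most a plane. Choose a unit vector $e_i$ orthogonal to it, in such a way that $e_i\ne\pm e_{i'}$ for $i\ne i'$. For a small $\rho>0$ put

$$a_i=\bar x_i-\rho e_i\in A_i,\qquad b_i=-F_i(\bar x)-\tfrac12e_i .$$

The entries of $b_i$ are positive. By Proposition 1 there is a vector $w$ with $(\nabla F(\bar x)w)_i=\frac P{2\rho}e_i$ for all $i$. For $t\in\mathcal T=\{0,t_0,t_0/2,t_0/4,\dots\}$, with $t_0>0$ small, define

$$x^k(t)=\bar x+tz^k+t^2w,$$

$$y_i^k(t)=x_i^k(t)-a_i,\qquad g_i^k(t)=-b_i-F_i(x^{k,i}(t)).$$

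We construct a norm that has the subgradient $g_i^k(t)$ at $y_i^k(t)$ for all $i,k,t$. Taylor's formula gives

$$g_i^k(t)=\tfrac12e_i+td_i^k-\frac{Pt^2}{2\rho}e_i+R_i^k(t),\qquad|R_i^k(t)|\le Kt^2 .$$

The constant $K$ is independent of $\rho$, provided that $t_0$ is small and $t_0|w|\le1$. Recall that $y_i^k(t)=\rho e_i+tz_i^k+t^2w_i$. Using (16) and $e_i\perp d_i^k$, we obtain

$$\big\langle g_i^k(t)-g_i^{k'}(t'),\,y_i^k(t)\big\rangle\ \ge\ \frac P2\big|te^{\iota\omega k}-t'e^{\iota\omega k'}\big|^2-(\rho K+K_\rho t_0)(t^2+t'^2), \tag{17}$$

where $K_\rho$ may depend on $\rho$ but not on $t_0$.

If the two complex numbers in (17) coincide, the left side is zero. Otherwise their squared distance is at least $\kappa_0(t^2+t'^2)$, with $\kappa_0=\min\{1/5,\,1-\cos\omega\}$. Choosing first $\rho$ and then $t_0$ small, we make the left side of (17) nonnegative in all cases.

Let $\Sigma$ consist of all vectors $\pm g_i^k(t)$, together with the coordinate unit vectors multiplied by $\pm1/4$. Define

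$$\|y\|=\sup_{g\in\Sigma}\langle g,y\rangle .$$

We claim that $g_i^k(t)$ attains the supremum at $y_i^k(t)$. The competitors $g_i^{k'}(t')$ have just been treated. As $t_0\to0$, we have $y_i^k(t)\to\rho e_i$ and $g_i^k(t)\to e_i/2$ uniformly, so their inner product tends to $\rho/2$. For every other competitor the limit is at most

$$\max\Big\{\frac\rho4,\ \frac\rho2\max_{i'\ne i}|\langle e_i,e_{i'}\rangle|\Big\}<\frac\rho2 .$$

The claim follows for small $t_0$.

All profiles $x^k(t)$ are feasible for small $t_0$, and we have shown that

$$-F_i(x^{k,i}(t))\in b_i+\partial\|\cdot\|\big(x_i^k(t)-a_i\big).$$

For $t=0$ this says that $\bar x$ is the equilibrium. For $t>0$ it says that $(x^k(t))_k$ solves (6), which proves (ii). If we use $\mathcal T=\{0,t_0\}$ instead, then $\Sigma$ is finite and the norm is polyhedral. $\square$

### 5.2 Two commodities and the Euclidean norm

The norm in Theorem 2 is tailored to the cycles. At the price of a factor $32/27$ in the constant, instability occurs with the Euclidean norm.

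**Theorem 3.** *Let $\gamma>8\pi^2$ and $n\ge2$. For every sufficiently large $l$ there is a market of the form (13), with costs of change $\frac12|x_i-a_i|$, whose equilibrium satisfies (1) and $s_{ij}=1/l+O(l^{-3/2})$, and which has the following property. The map $x^{k-1}\mapsto x^k$ is smooth near $\bar x$, and its Jacobian at $\bar x$ has spectral radius greater than one. Hence $\bar x$ is Lyapunov unstable for the method.*

*Proof.* We treat $n=2$. For larger $n$, give the additional commodities equal shares and extend the vectors $e_i$ below by zeros. The Jacobian then contains the one for $n=2$ as a diagonal block.

*Step 1: the market.* Put $\kappa=\sqrt{2\gamma}>4\pi$ and

$$h_i=\kappa l^{-3/2}\sin\frac{2\pi i}l,\qquad\bar x_i=\Big(\frac1l+h_i,\ \frac1l-h_i\Big).$$

Then (1) holds with equality. Let $e_\pm=(1,\pm1)/\sqrt2$, $\tau(y)=2\cos2\pi y$ and $\tau_i=\tau(i/l)$. Define the unit vectors

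$$e_i=\theta_i\big(l^{-1/2}\tau_ie_++e_-\big),\qquad\theta_i=(1+\tau_i^2/l)^{-1/2}.$$

Set $a_i=\bar x_i-\rho e_i$ and $b_i=-F_i(\bar x)-e_i/2$, with $\rho>0$ small. Then $\bar x$ is the equilibrium.

The Hessian of the cost of change at $\bar x_i$ is $(I-e_ie_i^T)/(2\rho)$. By the implicit function theorem the iteration is smooth near $\bar x$, and its linearization is

$$z_i^k=-\Big(I+\frac{I-e_ie_i^T}{2\rho}\Big)^{-1}U_i\Big(\sum_{i'\le i}z_{i'}^k+\sum_{i'>i}z_{i'}^{k-1}\Big).$$

Here $U_i=\bar uI-2h_iD$, and $D=\operatorname{diag}(1,-1)$ exchanges $e_+$ and $e_-$.

As $\rho\to0$, the inverse matrix tends to $e_ie_i^T$. Since $I+e_ie_i^TU_i$ is invertible, the Jacobian tends to the iteration matrix of the limiting recursion. It suffices to show that this matrix has an eigenvalue of modulus greater than one, and then to take $\rho$ small.

By (2), a number $1/\mu\ne1$ is an eigenvalue if there is a nonzero solution $\Theta_0,\dots,\Theta_l\in\mathbb C^2$ of

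$$\zeta_i=-e_ie_i^TU_i\Theta_i,\qquad\Theta_i-\Theta_{i-1}=(1-\mu)\zeta_i,\qquad\Theta_0=\mu\Theta_l . \tag{18}$$

*Step 2: locating an eigenvalue.* Write

$$1-\mu=\lambda/l,\qquad\Theta_i=P_ie_++l^{-1/2}R_ie_-,\qquad Y_i=\sqrt l\,e_i^TU_i\Theta_i .$$

Then $Y_i=R_i+\tau_iP_i+O(l^{-1})(|P_i|+|R_i|)$, and the recursion in (18) reads

$$P_{i-1}-P_i=\frac\lambda{l^2}\theta_i\tau_iY_i,\qquad R_{i-1}-R_i=\frac\lambda l\theta_iY_i . \tag{19}$$

For $\lambda\ne0$ the boundary condition becomes

$$P_l+\frac1l\sum_i\theta_i\tau_iY_i=0,\qquad R_0-\mu R_l=0 . \tag{20}$$

Solving (19) backward from $(P_l,R_l)$ turns (20) into a $2\times2$ linear system whose matrix is holomorphic in $\lambda$.

Up to errors $O(l^{-2})(|P_i|+|R_i|)$ per step, (19) is Euler's scheme on $[0,1]$ for

$$P'=0,\qquad R'=-\lambda Y,\qquad Y=R+\tau P.$$

Hence the matrix of (20) converges, locally uniformly in $\lambda$, to that of the conditions

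$$P+\int_0^1\tau Y\,dy=0,\qquad R(0)-R(1)=0 .$$

For $\lambda\notin2\pi\iota\mathbb Z$, the second condition determines $R$ from $P$ and gives

$$Y(y)=P\sum_\pm\frac{\pm2\pi\iota}{\lambda\pm2\pi\iota}e^{\pm2\pi\iota y},\qquad\int_0^1\tau Y\,dy=\frac{8\pi^2P}{\lambda^2+4\pi^2}.$$

The limiting determinant is therefore

$$(e^\lambda-1)\,\frac{\lambda^2+12\pi^2}{\lambda^2+4\pi^2}.$$

It has a simple zero at $\lambda_*=2\sqrt3\,\pi\iota$. The kernel there is one-dimensional and is spanned by a vector with $P=1$.

By Hurwitz's theorem, for large $l$ the system (18) has a nonzero solution with $\lambda\to\lambda_*$. Normalize it by $P_l=1$. Then, uniformly in $i$, we have $P_i\to1$, $R_i=O(1)$ and $Y_i-Y(i/l)\to0$, where

$$Y(y)=\sqrt3\,\iota\sin2\pi y-\cos2\pi y .$$

*Step 3: its modulus.* Put $\Delta_i=(1-\mu)\zeta_i=-\lambda l^{-3/2}Y_ie_i$. Since $e_i^T(\zeta_i+U_i\Theta_i)=0$, we have $\sum_i\Delta_i^*(\zeta_i+U_i\Theta_i)=0$. Take real parts, and use (3) together with

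$$2\operatorname{Re}\Delta^*\zeta=|\Delta|^2+(1-|\mu|^2)|\zeta|^2.$$

This yields the exact identity

$$\frac{1-|\mu|^2}2\big(|\zeta|^2+\bar u|\Theta_l|^2\big)=2\operatorname{Re}\sum_ih_i\Delta_i^*D\Theta_i-\frac{1+\bar u}2|\Delta|^2 .$$

Here $e_i^TD\Theta_i=\theta_i(P_i+\tau_iR_i/l)\to1$, and $\operatorname{Re}(\lambda_*Y(y))=-6\pi\sin2\pi y$. The right side, multiplied by $l^2$, thus tends to

$$12\pi\kappa\int_0^1\sin^22\pi y\,dy-12\pi^2\int_0^1|Y|^2dy=6\pi\kappa-24\pi^2>0 .$$

So $|\mu|<1$ for large $l$, and the eigenvalue $1/\mu$ lies outside the unit circle. $\square$

**Remark 1.** In both examples the cost of change is the only link between the commodities. By Proposition 3, the method converges locally in every market with separable costs $C_i$ that has the same demand functions and the same equilibrium.

## Conclusion

Near the equilibrium, the convergence hypothesis in [11, Theorem 4] can be dropped for one commodity if all shares are below one half. For several commodities and many firms, a guarantee valid for all costs tolerates an excess $H_j-1/l$ of order $l^{-2}$ only. The best asymptotic constant is $27\pi^2/4$ for $n\ge8$, and it lies between $27\pi^2/4$ and $8\pi^2$ for $2\le n\le7$. In particular, no fixed positive upper bound on the market shares ensures convergence once $n\ge2$.

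The convergence statements are local, and the examples require many firms, so they do not contradict the five-firm computations in [11]. We have not determined the exact constant for $2\le n\le7$ or the threshold for a given small $l$.
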